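# The limit of Kushner's upwind scheme for fully actuated minimax control problems with infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the upwind Markov chain approximation of a deterministic minimax control problem on the torus. The cost is continuous, and the velocity sets grow in every direction with a parameter $\rho$ (full actuation). Nothing is assumed about the long-run behaviour of the system. For all but countably many $\rho$, we prove that the undiscounted discrete optimal costs converge almost everywhere as the mesh $h$ tends to zero, and we characterize the limit through spanning forests of minimal weight. The limit can exceed the continuous optimal cost, even on an attractive cycle. For the same $\rho$ and initial states, $e^{\kappa/h}$ steps of value iteration give a limit for all but countably many $\kappa>0$. This limit runs monotonically from the continuous optimal cost to the undiscounted limit as $\kappa$ goes from $0$ to $\infty$. The proof rests on a zero–one law for optimal survival probabilities. For finite $\kappa$, the convergence extends to second order systems with fully controlled acceleration.

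**Key-words:** minimax control, Markov chain approximation, infinite horizon, value iteration, metastability, coupling.

**AMS Classification:** 49M25, 60F10, 93E20

## Contents

1. The minimax problem and its discretization
2. Conversion to a survival problem
3. A zero–one law
4. Convergence of the discrete optimal costs
5. Examples
6. Conclusion

## 1 The minimax problem and its discretization

Di Marco and González [4] minimize the expected maximum of a cost along a finite controlled Markov chain with infinite horizon. Their motivation is the chain that Kushner's method associates with a deterministic system. They leave open what happens when the mesh is refined, and suggest that convergence to the continuous optimal cost may require further hypotheses, such as an attractive state or cycle.

We answer this question for the upwind chain of a fully actuated system, for all but countably many sizes of the velocity sets. The discrete costs have a limit almost everywhere, but it need not be the continuous optimal cost. That cost is recovered by stopping value iteration after a number of steps that is much larger than $1/h$ and subexponential in $1/h$. The precise statement is Theorem 4.1.

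### Description of the problem

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $|\cdot|$ for the maximum norm and put $B=[-1,1]^d$ and $V=\{v:\sum_i|v_i|\le1\}$. Nearby points and paths are lifted to $\mathbb R^d$ when we subtract them.

The cost $f:\mathbb T^d\times V\to[0,\infty)$ is continuous, with maximum $\bar f$. For $\rho$ in an open interval, the velocities available at $x$ form a nonempty compact set $F_\rho(x)\subset\frac12V$. This inclusion is a choice of the time unit. The continuous optimal cost is

$$u_\rho(x)=\inf\Big\{\operatorname*{ess\,sup}_{t\ge0}f(y(t),\dot y(t)):\ y(0)=x,\ \dot y\in F_\rho(y)\ \text{a.e.}\Big\}.\tag{1}$$

Here $y$ is absolutely continuous, and we set $u_\rho(x)=\bar f$ if there is no such $y$.

**Definition 1.1** Let $G,G'$ be set-valued maps on $\mathbb T^d$, with empty values allowed. We write $G\prec_\varepsilon G'$ if

$$G(y)+\varepsilon B\subset G'(x)\quad\text{whenever }|x-y|\le\varepsilon .$$

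We write $G\prec G'$ if this holds for some $\varepsilon>0$. The system is *fully actuated* if

$$F_\rho\prec F_{\rho'}\quad\text{for }\rho<\rho'.\tag{H}$$

For instance, (H) holds for $F_\rho(x)=b(x,A)+\rho B$ with $\rho>0$, $A$ compact and $b$ continuous. It also holds for $b(x)+\rho\,C(x)$, where $C(x)$ is a convex body that depends continuously on $x$ and has $0$ in its interior. The drift may be much stronger than the control.

Let $1/h\in\mathbb N$ and $\Omega_h=h\mathbb Z^d/\mathbb Z^d$. Under the action $v\in V$, Kushner's upwind chain (see [14]) has the transition probabilities

$$p(x,x\pm he_i\mid v)=v_i^\pm,\qquad p(x,x\mid v)=1-\sum_i|v_i| .\tag{2}$$

One step represents the time $h$. Policies are non-anticipative and may use auxiliary randomization, which does not change optimal values. For $1\le T\le\infty$, the discrete optimal cost is

$$u^T_{\rho,h}(x)=\inf\ \mathbb E\Big\{\sup_{n<T}f(Y_n,v_n)\Big\},\qquad Y_0=x,\quad v_n\in F_\rho(Y_n).\tag{3}$$

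For $T=\infty$ this is the problem of [4]. For integer $T$ it is the result of $T$ steps of the value iteration of [4].

**Definition 1.2** Let $\kappa\in[0,\infty]$. A *$\kappa$-sequence at $x$* is a sequence of triples $(h,T,x_h)$, with $x_h\in\Omega_h$, such that

$$h\to0,\qquad x_h\to x,\qquad hT\to\infty,\qquad h\log T\to\kappa .$$

The choice $T=\infty$ corresponds to $\kappa=\infty$. We want to find the limit of (3) along these sequences.

**Remark 1.1** Over such horizons, large deviations of the numerical noise do occur. The controller must guard against some of them, and can wait for others and profit from them (Example 5.2). So we can neither neglect the noise nor treat it only as an opponent.

## 2 Conversion to a survival problem

### 2.1 The auxiliary problem

From now on, the maps denoted by $G$ have subsets of $V$ as values. An action $v_n$ is *admissible* if $v_n\in G(Y_n)$. We define the optimal survival probability

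$$s_h(G,T,x)=\sup\ P\{v_n\in G(Y_n)\text{ for all }n<T\},\qquad Y_0=x .$$

A *$G$-trajectory* is a solution of $\dot y\in G(y)$, defined on $[0,\infty)$ unless stated otherwise. Put

$$G_\rho^c(x)=\{v\in F_\rho(x):f(x,v)\le c\}.$$

By (H) and the uniform continuity of $f$,

$$G^c_\rho\prec G^{c'}_{\rho'}\quad\text{for }\rho<\rho',\ c<c'.\tag{4}$$

With $s=s_h(G^c_\rho,T,x)$ and $c\ge0$, the definitions give

$$c\,(1-s)\le u^T_{\rho,h}(x)\le c+\bar f\,(1-s).\tag{5}$$

**Lemma 2.1** *If $v+\delta B\subset V$, there is a random action $\hat v\in\delta\mathbb Z^d$, with $|\hat v-v|\le\delta$, that produces the same transition law as $v$.*

**Proof.** Round each $v_i$ at random to one of the adjacent multiples of $\delta$, preserving its mean. These multiples do not have opposite signs, so $\mathbb E\hat v_i^\pm=v_i^\pm$. □

### 2.2 Survival and trajectories

**Proposition 2.1** *Let $G\prec_\varepsilon G'$, $h\to0$ and $x_h\to x$.*

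1. *If a $G$-trajectory $y$ starts at $x$, then $s_h(G',e^{\varepsilon^2/(40h)},x_h)\to1$.*
2. *If moreover $0\in G(y^*)$ for some $y^*$ in the closure of this trajectory, then $s_h(G',\infty,x_h)\to1$.*
3. *If $G'\prec G''$, $hT\to\infty$ and $\limsup s_h(G,T,x_h)>0$, then a $G''$-trajectory starts at $x$.*

**Proof.** 1. Put $z_n=Y_n-y(nh)$. At step $n$, draw $t$ uniformly in $[nh,(n+1)h]$ and play $\dot y(t)-\varepsilon\operatorname{sgn}z_n$, the sign being taken by coordinates. This action lies in $V$. For small $h$ it lies in $G'(Y_n)$ when $|z_n|\le\varepsilon/2$.

The drift of $z_n$ is $-\varepsilon h\operatorname{sgn}z_n$, and its martingale part has increments bounded by $2h$. Suppose that a coordinate exceeds $\varepsilon/2$. Consider the $k$ steps made since it last rose above $\varepsilon/4$. Over these steps the martingale part has increased by at least $\varepsilon/8+\varepsilon hk$. For a given time interval, Azuma's inequality bounds the probability of such an increase by

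$$\exp\Big(-\frac{(\varepsilon/8+\varepsilon hk)^2}{8kh^2}\Big)\le e^{-\varepsilon^2/(16h)} .$$

Negative values are treated in the same way. Hence $P\{\max_{n<T}|z_n|>\varepsilon/2\}\le 2d\,T^2e^{-\varepsilon^2/(16h)}$, which proves the claim.

2. Choose $t_0$ with $|y(t_0)-y^*|\le\varepsilon/4$. Use the preceding policy for $\lfloor t_0/h\rfloor$ steps and then play $0$ forever.

3. Fix $S>0$. By Doob's inequality,

$$\max_{n\le S/h}\Big|Y_n-x_h-h\sum_{k<n}v_k\Big|\to0$$

in probability, uniformly over policies. So there are realizations in which this quantity is arbitrarily small and all these actions are admissible for $G$. The polygon from $x$ with velocity $v_n$ on $[nh,(n+1)h]$ is then a $G'$-trajectory $y_S$ on $[0,S]$.

Along a sequence $S\to\infty$, the $y_S$ converge locally uniformly to a curve $y$. On each interval $[k,k+1]$, take a $y_S$ close enough to $y$ and add the affine function that makes it agree with $y$ at both ends. These pieces form a $G''$-trajectory. □

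### 2.3 Reduction of the infinite horizon

**Proposition 2.2** *If $G\prec G'$, there is $\kappa_0<\infty$ such that, uniformly in $x\in\Omega_h$ as $h\to0$,*

$$s_h(G',\infty,x)\ge s_h(G,e^{\kappa_0/h},x)-o(1).$$

**Proof.** Let $G\prec_\varepsilon G'$, fix $r\le\varepsilon/3$ with $1/r\in\mathbb N$, and let $h\le r$. For $y\in\Omega_r$ put

$$H(y)=r\mathbb Z^d\cap\bigcup_{|x-y|\le2r}\big(G(x)+rB\big).$$

The *successors* of $(y,v)$ are the points $y+r\operatorname{sgn}(v_i)e_i$ with $v_i\ne0$. Let $W_0=\Omega_r$. Let $W_{k+1}$ consist of those $y\in W_k$ for which some $v\in H(y)$ has all its successors in $W_k$. Put $W=\bigcap_kW_k$, and give *rank* $k$ to the points of $W_k\setminus W_{k+1}$. Finally, let

$$\widehat W=\{x\in\Omega_h:\operatorname{dist}(x,W)\le r\}.$$

*From $\widehat W$ the chain can survive forever for $G'$.* Let $|x-y|\le r$ with $y\in W$. Play an action $v\in H(y)\subset G'(x)$ whose successors lie in $W$. The next state is within $r$ of $y$ or of one of these successors, so it lies in $\widehat W$.

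*Outside $\widehat W$ the chain cannot survive long for $G$.* Put $n_0=\lceil(r^{-d}+2d)r/h\rceil$. We claim that, from $x\notin\widehat W$, every policy uses an inadmissible action within $n_0$ steps with probability at least $r^{n_0}$.

Place a token at a point $y_0\in\Omega_r$ nearest to $x$. Then $y_0\notin W$. For each of the $2d$ directions $e=\pm e_i$, keep a counter $\gamma_e\in[0,r)$, initially zero. We shall maintain the identity

$$Y-y=x-y_0+\sum_e\gamma_e\,e,$$

where $y$ is the position of the token. It implies $|Y-y|\le2r$.

Round each admissible action by Lemma 2.1 with $\delta=r$. This gives $\hat v\in H(y)$. Some successor $y+re$ of $(y,\hat v)$ has smaller rank than $y$, and the chain moves by $he$ with conditional probability at least $r$. When it does, add $h$ to $\gamma_e$. If then $\gamma_e\ge r$, subtract $r$ from $\gamma_e$ and move the token to $y+re$.

The token moves fewer than $r^{-d}$ times, so $n_0$ consecutive steps of this kind are impossible. This proves the claim.

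Consequently, the probability of surviving $T$ steps for $G$ without entering $\widehat W$ is at most $(1-r^{n_0})^{\lfloor T/n_0\rfloor}$. For $T=e^{\kappa_0/h}$ with $\kappa_0$ large, this tends to zero. It remains to follow a nearly optimal policy for $G$ until the chain enters $\widehat W$, and to stay in $\widehat W$ afterwards. □

## 3 A zero–one law

We compare the chain (2), called the *fine chain*, with a chain whose state space does not depend on $h$. Given slightly larger action sets, each chain can follow a simulated copy of the other for an exponentially long time. Steering along a simulated copy is the guide method of Krasovskii and Subbotin [12].

### 3.1 The coarse chain and its forests

For an integer $j\ge2$ put

$$\delta=1/j,\qquad K=j^{-d-1},\qquad\tau=2^{-j^{d+2}},\qquad q=K\tau^2,\qquad\eta=\tau\delta^2/8 .$$

The numbers $1$, $K$ and $\tau\delta$ are multiples of $q$. Let $I=q\mathbb Z\cap[-K,K]$, and let $[x]$ be a point of $\Omega_q$ nearest to $x$. We use the signed Poisson rate function

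$$\ell(\xi,t)=|\xi|\log(\xi/t)-|\xi|+|t|\qquad(t\ne0,\ \xi/t\ge0),$$

with $\ell(0,0)=0$ and $\ell=+\infty$ in all other cases. As $j\to\infty$,

$$\big((2j+1)^d+3\big)K\to0,\qquad\ell(K,\tau)\to\infty,\qquad \frac{q\log(1/q)}{\eta}\to0 .\tag{6}$$

We always fix $j$ first and then let $h\to0$.

Given $G$, let $D=\{y\in\Omega_q:G(y)\cap\delta\mathbb Z^d\neq\emptyset\}$. A *feedback* is a choice of $\pi(y)\in G(y)\cap\delta\mathbb Z^d$ for each $y\in D$. A feedback and a number $\kappa\in(0,\infty)$ determine a weighted directed graph on $\Omega_q\cup\{\dagger\}$. Its arcs start at the points $y\in D$:

- an arc $y\to y+\xi$ of weight $\sum_i\ell(\xi_i,\tau\pi_i(y))$, for each $\xi\in I^d\setminus\{0\}$;
- an arc $y\to\dagger$ of weight $\kappa$.

A *forest* selects one outgoing arc at each point of $D$ and contains no cycle. Its weight is the sum of the weights of its arcs. It leads each point either to $\dagger$ or to $\Omega_q\setminus D$.

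**Definition 3.1** A point $y\in\Omega_q$ is *$\kappa$-safe for $G$* if, for some feedback, some forest of minimal weight in the graph of that feedback leads $y$ to $\dagger$. We put

$$\Gamma_j(\rho,\kappa,x)=\inf\{c\ge0:[x]\text{ is $\kappa$-safe for }G^c_\rho\}.\tag{7}$$

This definition involves neither $h$ nor probabilities.

The *coarse chain* lives on $\Omega_q$ and has actions $v\in V\cap\delta\mathbb Z^d$. The coordinates of its increment are independent, with laws

$$\nu_{v_i}(\xi)=Z_i^{-1}e^{-\ell(\xi,\tau v_i)/h},\qquad\xi\in I.$$

Since $\tau v_i\in I$, the normalizing constants satisfy $1\le Z_i\le|I|$. We denote by $\sigma_h(G,n,y)$ its optimal probability of surviving $n$ steps from $y$.

**Lemma 3.1** *Let $n=\lceil e^{\kappa'/h}\rceil$. If $y$ is $\kappa$-safe for $G$ and $0<\kappa'<\kappa$, then $\liminf_{h\to0}\sigma_h(G,n,y)>0$. If $y$ is not $\kappa$-safe and $\kappa'>\kappa$, then $\sigma_h(G,n,y)\to0$.*

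**Proof.** The case $y\notin D$ is trivial. At each step taken from $D$, send the chain to $\dagger$ with probability $\theta=e^{-\kappa/h}$. Let $w_\pi$ be the probability that, under the feedback $\pi$, the chain started at $y$ leaves $D$ at $\dagger$.

We use the exit formula for a finite chain that leaves $D$ almost surely [11, Chapter 6, Lemma 3.3]. If $p(g)$ is the product of the transition probabilities of the arcs of a forest $g$, then

$$w_\pi=\sum_{g\text{ leads }y\text{ to }\dagger}p(g)\Big/\sum_gp(g).$$

Here $p(g)$ equals $e^{-\operatorname{weight}(g)/h}$ up to a factor that stays between two positive constants as $h\to0$. So $w_\pi$ stays away from zero if a minimal forest leads $y$ to $\dagger$, and tends to zero otherwise.

Maximizing the probability of leaving $D$ at $\dagger$ is a finite discounted problem. One of the finitely many feedbacks is therefore optimal among all policies (see [17]). It follows that

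$$\max_\pi w_\pi-n\theta\le\sigma_h(G,n,y)\le\max_\pi w_\pi+(1-\theta)^n ,$$

and both statements follow. □

### 3.2 Comparison of the increments

A *block with action $v$* is a sequence of independent increments of the fine chain under $v$, whose length is an independent Poisson variable of mean $\tau/h$. The block is *long* if it has more than $K/h$ increments. By Chernoff's bound,

$$P\{\text{a block is long}\}\le e^{-\ell(K,\tau)/h}.\tag{8}$$

The coordinates of the total displacement of a block are independent. After truncation to $[-K,K]$, the $i$-th coordinate has the law $\mu_{v_i}$, where $\mu_a$ is the law of

$$\operatorname{sgn}(a)\min\{hN,K\},\qquad N\text{ Poisson with mean }\tau|a|/h .$$

The truncation has no effect on a block that is not long.

**Definition 3.2** Let $a\in\delta\mathbb Z\cap[-1,1]$. A probability $\nu$ on $I$ is *of type $a$* if

$$e^{-\eta/(2h)}e^{-\ell(\xi,\tau a)/h}\le\nu(\xi)\le e^{\eta/(2h)}e^{-\ell(\xi,\tau a)/h}\qquad\text{for all }\xi\in I .$$

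In particular, $\nu_a$ is of type $a$ for small $h$. We write $\le_{\rm st}$ for the stochastic order.

**Lemma 3.2** *For $j$ large and then $h$ small, every $\nu$ of type $a$ satisfies*

$$\mu_{a-\delta}\le_{\rm st}\nu\le_{\rm st}\mu_{a+\delta}.$$

*Each inequality is asserted when the corresponding index lies in $[-1,1]$.*

**Proof.** By reflection it suffices to prove the second inequality. Put $\mu=\mu_{a+\delta}$, $t=\tau a$ and $t'=t+\tau\delta$. If $t\le0\le t'$, the supports are ordered and there is nothing to prove.

Otherwise $t$ and $t'$ are nonzero and have the same sign. Both laws are then carried by the same interval $I'$, which is $[0,K]$ or $[-K,0]$. Since $\nu$ is carried by $I$, it is enough to prove

$$\nu[y,\infty)\le\mu[y,\infty)\qquad\text{for }y\in I\text{ with }y-q,\ y\in I' .\tag{9}$$

We need three properties of $\ell$ on $I'$, for $s,s'\in\{t,t'\}$.

- If $s'$ lies between $s$ and $y$, then $\ell(y,s)-\ell(y,s')-\ell(s',s)=(|y|-|s'|)\log(s'/s)\ge0$.
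- If $|y|\le\tau$, then $\ell(y,s)\ge(y-s)^2/(2\tau)$, because $\partial_y^2\ell=1/|y|$. This is at least $\eta$ when $|y-s|\ge\tau\delta/2$.
- On an interval of length $q$, the function $\ell(\cdot,t)$ varies by at most $3q\log(1/q)$. This follows by integrating $|\log(\xi/t)|$, since $q\le|t|\le1$. By (6), the bound is at most $\eta/4$ for large $j$.

Suppose that $y\ge(t+t')/2$, and put $L=\ell(\max\{y,t'\},t')$. The first two properties give $\ell(y,t)\ge L+\eta$. As $\ell(\cdot,t)$ increases to the right of $t$,

$$\nu[y,\infty)\le|I|\,e^{-(L+\eta/2)/h}.$$

Stirling's formula gives $\mu[y,\infty)\ge e^{-(L+o(1))/h}$. Hence (9) holds for small $h$.

Suppose that $y<(t+t')/2$, and put $L=\ell(\min\{y,t\},t)$. Now $\ell(y,t')\ge L+\eta$, so Chernoff's bound gives $\mu(-\infty,y)\le e^{-(L+\eta)/h}$. By the third property,

$$\nu(-\infty,y)\ge\nu(\min\{y-q,t\})\ge e^{-(L+3\eta/4)/h}.$$

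Again (9) follows. There are finitely many pairs $(a,y)$, so one bound on $h$ serves for all of them and for every $\nu$. □

Define $\zeta(z)\in\{-1,1\}^d$ by $\zeta_i(z)=1$ if $z_i\le0$ and $\zeta_i(z)=-1$ otherwise. Let $|\xi|,|\xi'|\le K$. Looking at each coordinate separately, we have

$$|z|\le2K\ \text{ and }\ \zeta_i(z)(\xi_i'-\xi_i)\ge0\text{ for all }i\quad\Longrightarrow\quad|z+\xi'-\xi|\le2K .\tag{10}$$

Thus ordered increments keep two chains together, and no error accumulates with time.

### 3.3 Simulation of each chain by the other

In the next two propositions $G\prec_\varepsilon G'$, $x\in\Omega_h$, $y\in\Omega_q$ and $|x-y|\le2K$. We take $j$ so large that Lemma 3.2 applies, $2\delta\le\varepsilon$ and $((2j+1)^d+3)K\le\varepsilon$. Then we take $h$ small, depending only on $j$.

**Proposition 3.1** *If $T>nK/h$, then*

$$\sigma_h(G',n,y)\ge s_h(G,T,x)-n\,e^{-\ell(K,\tau)/h}.$$

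**Proof.** Fix a policy for the fine chain $Y$ started at $x$. The controller of the coarse chain $X$, started at $y$, simulates $Y$ with stacks of increments, as in [3]. There is one stack for each action in $V\cap\delta\mathbb Z^d$, and all stacks are initially empty.

When the fine policy chooses $v\in G(Y)$, round it to $\hat v$ by Lemma 2.1 and move $Y$ by the next increment of the stack of $\hat v$. If that stack is empty, first refill it as follows, repeating if the new block is empty.

1. Let $z$ be $X-x$ minus the total displacement of all blocks drawn so far.
2. Make one step of $X$ with the action $v'=\hat v+\delta\zeta(z)$, and observe its increment $\xi'$.
3. By Lemma 3.2, couple $\nu_{v_i'}$ monotonically with $\mu_{\hat v_i}$, independently for each $i$. This extends to a coupling of $\xi'$ with a block with action $\hat v$, whose truncated displacement $\xi$ satisfies $\zeta_i(z)(\xi'_i-\xi_i)\ge0$. Draw the block from its conditional law given $\xi'$ and put it on the stack.

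After an inadmissible action of $Y$, a long block, or $n$ blocks, we let $X$ play $0$ and continue $Y$ with independently drawn blocks. An inadmissible action of $Y$ is executed with a fresh increment.

This is a non-anticipative randomized policy for $X$. Given the whole past, each new block has the law of a block with its action. The process formed by $Y$ and the stacks therefore has the same law as if all blocks were drawn independently. In that case each stack supplies an independent, identically distributed sequence. So $Y$ has the law of the fine chain under the given policy.

Suppose that $Y$ survives $T$ steps and that none of the first $n$ blocks is long. Since $T>nK/h$, at least $n$ refills take place before time $T$. At each of the first $n$ refills, $|z|\le2K$ by (10). There are at most $(2j+1)^d$ stacks, each holding at most $K/h$ unused increments. Hence $|X-Y|\le\varepsilon$. As $|v'-v|\le2\delta\le\varepsilon$, we get $v'\in G'(X)$.

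Thus $X$ survives $n$ steps on this event, and (8) completes the proof. □

In the opposite direction, the simulation also raises a positive survival probability to nearly one. The combination of conditioning and sequential coupling recalls Marton's proof of the blowing-up lemma [15].

**Proposition 3.2** *If $\sigma=\sigma_h(G,n,y)>0$, then*

$$s_h(G',n,x)\ge1-\frac{e^{-\eta/(4h)}}{\sigma}-n\,e^{-\ell(K,\tau)/h}-\frac{4h}{\tau}.$$

**Proof.** Take an optimal deterministic policy for the coarse chain. Let $P$ be the law of its first $n$ increments and $S$ the event that it survives. Define

$$\varphi=\mathbf 1_S+e^{-\eta/(4h)},\qquad\widetilde P=\frac{\varphi}{\mathbb E\varphi}\,P .$$

Then $\widetilde P(S^c)\le e^{-\eta/(4h)}/\sigma$.

Reveal the increments in order, one coordinate at a time. Under $\widetilde P$, the conditional law of the next coordinate is $\nu_{v_i}$ multiplied by a quotient of two conditional expectations of $\varphi$, where $v$ is the current action. This quotient lies between $\frac12e^{-\eta/(4h)}$ and $2e^{\eta/(4h)}$. So, for small $h$, each of these conditional laws is of type $v_i$.

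The controller of the fine chain $Y$ now simulates a path $X$ with law $\widetilde P$. Let $v\in G(X)$ be the current coarse action and put $z=Y-X$. The controller plays one block with the action $v'=v+\delta\zeta(z)$. Let $\xi'$ be its truncated displacement.

To couple $\xi'$ with the next increment $\xi$ of $X$, take $d$ independent uniform variables. Use the $i$-th one as the common quantile of $\mu_{v'_i}$ and of the $\widetilde P$-conditional law of $\xi_i$, given the previous increments of $X$ and $\xi_1,\dots,\xi_{i-1}$. Both marginals are correct, and Lemma 3.2 gives $\zeta_i(z)(\xi_i'-\xi_i)\ge0$. After playing the block, the controller draws $\xi$ from its conditional law given $\xi'$. After a long block or an inadmissible coarse action, $Y$ plays blocks with action $0$ and $X$ is continued on its own.

Suppose that $S$ occurs and that no block is long. By (10), $|Y-X|\le2K$ between blocks. During a block, $Y$ stays within $3K\le\varepsilon$ of the current $X$. Hence $v'\in G'(Y)$ throughout.

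Finally, the total length of the $n$ blocks is Poisson with mean $n\tau/h$. By Chebyshev's inequality, it is less than $n$ with probability at most $4h/\tau$. □

**Theorem 3.1** *Let $\varepsilon>0$ and $0<\kappa_3<\kappa_2<\kappa_1<\infty$. There is $j_0=j_0(d,\varepsilon,\kappa_1)$ such that the following holds for $j\ge j_0$, as $h\to0$ and $x_h\to x$.*

1. *If $G_1\prec_\varepsilon G_2$ and $[x]$ is not $\kappa_2$-safe for $G_2$, then $s_h(G_1,e^{\kappa_1/h},x_h)\to0$.*
2. *If $G_2\prec_\varepsilon G_3$ and $[x]$ is $\kappa_2$-safe for $G_2$, then $s_h(G_3,e^{\kappa_3/h},x_h)\to1$.*

**Proof.** By (6) we may assume the conditions of this subsection and $\ell(K,\tau)>\kappa_1$. Eventually $|x_h-[x]|\le2K$. For the first statement, apply Lemma 3.1 and Proposition 3.1 with $n=\lceil e^{\kappa'/h}\rceil$, where $\kappa_2<\kappa'<\kappa_1$. For the second, apply Lemma 3.1 and Proposition 3.2 with $n=\lceil e^{\kappa_3/h}\rceil$. □

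## 4 Convergence of the discrete optimal costs

### 4.1 Fully actuated systems

**Definition 4.1** For $\kappa\in[0,\infty]$ we put

$$\begin{aligned}
\underline U(\rho,\kappa,x)&=\inf\{c\ge0:\ \limsup s_h(G^c_\rho,T,x_h)>0\text{ for some $\kappa$-sequence at }x\},\\
\overline U(\rho,\kappa,x)&=\inf\{c\ge0:\ s_h(G^c_\rho,T,x_h)\to1\text{ for every $\kappa$-sequence at }x\}.
\end{aligned}$$

Both functions take values in $[0,\bar f]$. They are non-increasing in $\rho$. They are non-decreasing in $\kappa$, as one sees by shortening or lengthening the horizons of a sequence. We often omit $x$, and we write one-sided limits as $\underline U(\rho-,\kappa)$, $\underline U(\rho,\infty-)$ and so on. By (5), along every $\kappa$-sequence,

$$\underline U(\rho,\kappa)\le\liminf u^T_{\rho,h}(x_h)\le\limsup u^T_{\rho,h}(x_h)\le\overline U(\rho,\kappa).\tag{11}$$

The next inequalities go in the opposite direction. They hold for all values of the parameters.

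**Proposition 4.1** *Assume (H). Let $\rho_1<\rho_2<\rho_3$ and $0\le\kappa_3<\kappa_2<\kappa_1<\infty$. At every $x$,*

$$\overline U(\rho_3,\kappa_3)\le\liminf_{j\to\infty}\Gamma_j(\rho_2,\kappa_2)\le\limsup_{j\to\infty}\Gamma_j(\rho_2,\kappa_2)\le\underline U(\rho_1,\kappa_1),\tag{12}$$

$$\overline U(\rho_3,0+)\le u_{\rho_2}\le\underline U(\rho_1,0),\tag{13}$$

$$\overline U(\rho_3,\infty)\le\underline U(\rho_1,\infty-).\tag{14}$$

**Proof.** Let $c_2>c_1>\underline U(\rho_1,\kappa_1)$. Along some $\kappa_1$-sequence, the survival probability for $G^{c_1}_{\rho_1}$ does not tend to zero. Apply (4) and the first part of Theorem 3.1, with $\kappa_1$ slightly decreased. We find that $[x]$ is $\kappa_2$-safe for $G^{c_2}_{\rho_2}$ for all large $j$. This gives the last inequality in (12).

Let $c_3>c_2>\liminf\Gamma_j(\rho_2,\kappa_2)$. For infinitely many $j$, the point $[x]$ is $\kappa_2$-safe for some $G^c_{\rho_2}$ with $c\le c_2$. We have $G^c_{\rho_2}\prec_\varepsilon G^{c_3}_{\rho_3}$ with $\varepsilon$ independent of $c$. The second part of Theorem 3.1, with $\kappa_3$ slightly increased, gives $\overline U(\rho_3,\kappa_3)\le c_3$. This proves (12).

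The inequalities (13) follow from (4) and parts 1 and 3 of Proposition 2.1. Proposition 2.2 gives $\overline U(\rho_3,\infty)\le\overline U(\rho_2,\infty-)$, and (14) then follows from (12). □

**Definition 4.2** The pair $(\rho,x)$ is *regular* if the functions $r\mapsto\underline U(r,\kappa,x)$, for rational $\kappa\ge0$, and the function $r\mapsto\underline U(r,\infty-,x)$ are all continuous at $\rho$.

Excluding countably many sizes of the control range by monotonicity is a familiar device in the theory of control sets (see [2]).

**Theorem 4.1** *Assume (H). For every $x$, the pair $(\rho,x)$ is regular for all but countably many $\rho$. For all but countably many $\rho$, it is regular for almost every $x$.*

*Let $(\rho,x)$ be regular and put $U_\kappa=\underline U(\rho,\kappa,x)$.*

1. *The non-decreasing function $\kappa\mapsto U_\kappa$ on $[0,\infty]$ is continuous at $0$ and at $\infty$, and $U_0=u_\rho(x)$.*
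2. *If $\kappa$ is a continuity point, in particular if $\kappa=0$ or $\kappa=\infty$, then along every $\kappa$-sequence at $x$*
$$u^T_{\rho,h}(x_h)\to U_\kappa .$$
*Under policies that are optimal up to $o(1)$, the random variable $\sup_{n<T}f(Y_n,v_n)$ converges to $U_\kappa$ in probability.*
3. *If $\kappa\in(0,\infty)$ is a continuity point, then $U_\kappa=\lim_{j\to\infty}\Gamma_j(\rho,\kappa,x)$. Hence, with $\kappa$ running through continuity points,*
$$\lim_{h\to0}u^\infty_{\rho,h}(x_h)=\lim_{\kappa\to\infty}\ \lim_{j\to\infty}\Gamma_j(\rho,\kappa,x).$$

**Proof.** The first claim holds because Definition 4.2 involves countably many monotone functions.

For the second, fix $c$, $\rho$, $\kappa$ and $k\in\mathbb N$. By a diagonal argument, the points $x$ at which some $\kappa$-sequence has $\limsup s_h(G_\rho^c,T,x_h)\ge1/k$ form a closed set. So $\underline U$ is a Borel function of $x$. Integrate the functions of Definition 4.2 over $\mathbb T^d$. The integrals are monotone in $r$, so they are all continuous outside a countable set. At a common continuity point, the jumps of the integrands are non-negative and have integral zero. They therefore vanish almost everywhere.

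Now let $(\rho,x)$ be regular.

1. By (13) and regularity,

$$U_{0+}\le\overline U(\rho,0+)\le\underline U(\rho-,0)=U_0,\qquad U_0=\underline U(\rho+,0)\le u_\rho\le\underline U(\rho-,0)=U_0 .$$

By (14) and regularity,

$$U_\infty\le\overline U(\rho-,\infty)\le\underline U(\rho-,\infty-)=U_{\infty-}\le U_\infty .$$

2. For $\kappa<\infty$ and rational $\kappa_1>\kappa$, (12) gives $\overline U(\rho-,\kappa)\le\underline U(\rho-,\kappa_1)=U_{\kappa_1}$. Together with the last display, this shows that at every continuity point

$$U_\kappa\le\overline U(\rho,\kappa)\le\overline U(\rho-,\kappa)\le U_\kappa .\tag{15}$$

The convergence of the optimal costs follows from (11).

For $c<U_\kappa$, the probability that the maximum is at most $c$ tends to zero under any policies. The maximum is bounded, and under nearly optimal policies its mean tends to $U_\kappa$. It therefore converges to $U_\kappa$ in probability.

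3. For rational numbers $0\le\kappa_3<\kappa<\kappa_1$, (12) and regularity place all limit points of $\Gamma_j(\rho,\kappa,x)$ in $[U_{\kappa_3},U_{\kappa_1}]$. Let $\kappa_3$ and $\kappa_1$ tend to $\kappa$. □

**Corollary 4.1** *Assume (H). For all but countably many $\rho$, the functions $u^\infty_{\rho,h}$, extended as constants on the grid cells, converge almost everywhere and in $L^p(\mathbb T^d)$ for $1\le p<\infty$. If $hT\to\infty$ and $h\log T\to0$, then $u^T_{\rho,h}$ converges to $u_\rho$ in the same sense.*

**Proof.** This follows from Theorem 4.1 and bounded convergence. □

A state at which the system can stop removes the dependence on $\kappa$.

**Corollary 4.2** *Assume (H) and let $(\rho,x)$ be regular. Suppose that, for each $c>u_\rho(x)$, some $G^c_\rho$-trajectory from $x$ has in its closure a point $y^*$ with $0\in G^c_\rho(y^*)$. Then $u^\infty_{\rho,h}(x_h)\to u_\rho(x)$ whenever $x_h\to x$.*

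**Proof.** Part 2 of Proposition 2.1 gives $\overline U(\rho',\infty)\le u_\rho(x)$ for $\rho'>\rho$. Hence $U_\infty=\underline U(\rho+,\infty-)\le u_\rho(x)=U_0$. □

**Remark 4.1** The action sets in [4] are finite. Theorem 4.1 remains valid if the chain uses only the actions in $F_\rho(x)\cap h\mathbb Z^d$. Indeed, by Lemma 2.1 the resulting cost lies between $u^T_{\rho,h}$ and $u^T_{\rho',h}+o(1)$ for each $\rho'<\rho$, and (15) applies.

**Remark 4.2** The discounted cost $V_\lambda(0,\cdot)$ in the second algorithm of [4] is the optimal expected maximum up to an independent geometric time of mean $T=1/(1-\lambda)$. It lies between $u^{T/a}_{\rho,h}-o(1)$ and $u^{aT}_{\rho,h}+o(1)$, where $a\to\infty$ as slowly as we wish. So the convergence to $U_\kappa$ also holds for this cost.

### 4.2 Second order systems

Let $d=2k$, and write $x=(x^1,x^2)$ and $v=(v^1,v^2)$ in two groups of $k$ coordinates. We replace (H) by the following hypothesis.

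**(H2)** There are $\omega\in\mathbb T^k$ and $0<r_0<1/4$ such that $f(x,\cdot)=\bar f$ for $|x^2-\omega|\ge r_0$, and

$$F_\rho(x)=\{x^2-\omega\}\times E_\rho(x)\qquad\text{for }|x^2-\omega|<2r_0 .$$

The maps $E_\rho$, whose values are subsets of $\mathbb R^k$, satisfy $E_\rho\prec E_{\rho'}$ for $\rho<\rho'$.

Thus $x^2-\omega$ is the velocity of $x^1$, only the acceleration is controlled, and high speeds have maximal cost.

**Theorem 4.2** *Under (H2), the assertions of Theorem 4.1 about the set of regular pairs hold, and so do its statements 1 and 2 restricted to $\kappa\in[0,\infty)$.*

**Proof.** Only levels below $\bar f$ matter. Let $G=G^c_\rho$ and $G'=G^{c'}_{\rho'}$, with $\rho<\rho'$ and $c<c'<\bar f$. Put

$$G_\varepsilon(x)=\bigcup_{|y-x|\le\varepsilon}\big(G(y)+\varepsilon B\big),$$

so that $G\prec G_{\varepsilon/2}\prec G_\varepsilon$. Given $\kappa<\infty$, we prove the following for small $\varepsilon$:

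(i) $s_h(G',T,x)\ge s_h(G_\varepsilon,T,x)-o(1)$, uniformly in $x$ and in $T\le e^{\kappa/h}$;

(ii) if a $G_\varepsilon$-trajectory starts at $x$, so does a $G'$-trajectory.

With these facts, Theorem 3.1 and Proposition 2.1, applied to $G\prec G_{\varepsilon/2}\prec G_\varepsilon$, give (13) and the inequality between the outer terms of (12). For the claimed statements, the proof of Theorem 4.1 uses no other consequence of (H).

Fix $R\in(0,1/(4d)]$ so small that $(x^2-\omega,a)\in G'(x)$ whenever $v\in G(y)$, $|x-y|\le2R$ and $|a-v^2|\le2R$. Let $\varepsilon<R/20$.

*Proof of (i).* Choose $\theta\in h\mathbb Z\cap[2\varepsilon,3\varepsilon]$. Let $Y$ be a simulated chain with current action $v\in G_\varepsilon(Y)$. Let $X$ be the controlled chain, started at the same point, and put $z=X-Y$. The chain $X$ plays $w$, where

$$w^1=X^2-\omega,\qquad w^2_i=v^2_i+R\operatorname{sgn}\big(-\theta\operatorname{sgn}z^1_i-z^2_i\big).$$

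Couple the chains so that both move by $\pm he_i$ with probability $\min\{v_i^\pm,w_i^\pm\}$, and otherwise at most one of them moves. Then $z$ moves according to (2) with the action $w-v$.

By induction, $|z^2|\le\theta$. Since $|w^1-v^1-z^2|\le2\varepsilon$, we have $|w^1-v^1|\le5\varepsilon$. In particular $\sum|v_i|+\sum|w_i-v_i|\le1$, so the coupling exists. As long as $|z^1|\le R$, we have $w\in G'(X)$.

Consider an excursion during which $z^1_i>0$. The coordinate $z^2_i$ only decreases, with probability $R$ at each step, until it reaches $-\theta$. This takes at most $6\varepsilon/h$ moves, and afterwards $z_i^1$ cannot increase. Before that, $z^1_i$ increases with probability at most $5\varepsilon$ at each step.

Let $m=\lfloor R/h\rfloor$. For $z^1_i$ to exceed $R$, at least $m$ of the first $2m$ moves of these two kinds must be increases of $z_i^1$. This has probability at most $4^m(5\varepsilon/R)^m$. Negative excursions are symmetric, and there are at most $k\lceil T\rceil$ excursions. So (i) holds once $R\log(R/(20\varepsilon))>\kappa$.

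*Proof of (ii).* Given a $G_\varepsilon$-trajectory $y$, solve

$$\dot z^1=z^2+(y^2-\omega-\dot y^1),\qquad\dot z^2=-z^1-2z^2,\qquad z(0)=0 .$$

This is an exponentially stable linear system with input bounded by $2\varepsilon$. So $z=O(\varepsilon)$ uniformly in time, and $y+z$ is a $G'$-trajectory for small $\varepsilon$. □

## 5 Examples

**Example 5.1** *An attractive cycle does not give the right limit.* Let $d=2$ and $y=x_1-x_2 \pmod 1$. Take continuous periodic functions $g$ and $\chi$ with $|g|\le1$, $0\le\chi\le1$ and

$$g(y)=-y(1+8y)\ \text{ on }[-\tfrac25,\tfrac14],\qquad\chi=1\ \text{ on }[-\tfrac14,\tfrac14],\qquad\chi(-\tfrac13)=0 .$$

For $0<\rho<1/32$ put

$$F_\rho=b+\tfrac\rho8B,\qquad b=\tfrac18\,\chi\,(1+g,\ 1-g).$$

The circle $y=0$ is an exponentially attractive cycle of $b$. Let $f=|y|$. On the cycle, $u_\rho$ and all the continuous finite horizon costs vanish.

For $|y|\le1/4$, every action has $v_1>1/40$. If $c<1/4$, a run of $\lceil2c/h\rceil+1$ moves in the direction $e_1$ leaves the set $\{f\le c\}$. Hence $s_h(G^c_\rho,e^{\kappa/h},\cdot)\to0$ when $\kappa>2c\log40$, and

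$$\underline U(\rho,\kappa,x)\ge\min\Big\{\frac14,\ \frac{\kappa}{2\log40}\Big\}>0\qquad\text{for all }\kappa>0.$$

The condition $h\log T\to0$ in Corollary 4.1 is therefore sharp. The argument is unaffected by small uniform perturbations of $b$.

**Example 5.2** *The controller profits from a rare event.* Keep the same dynamics, and take $f=f(y)$ with $f=\max\{y,0\}$ on $[-\frac25,\frac14]$. Again $u_\rho(0)=0$. Put

$$\Psi(y)=\int_0^y\log\frac{1-g+\rho}{1+g-\rho},\qquad\Psi^*=\max_{[-1/4,\,0]}\Psi .$$

The function $\Psi$ increases on $[0,1/4]$. The inequalities $0<\Psi^*<\Psi(1/4)$ hold at $\rho=0$, and hence for small $\rho$. For such $\rho$ we claim that

$$u^\infty_{\rho,h}(0)\to c^*,\qquad\text{where }c^*\in(0,\tfrac14)\text{ solves }\Psi(c^*)=\Psi^* .$$

On $[-1/4,1/4]$ the variable $y$ performs a birth and death walk. It moves up with probability $v_1$ and down with probability $v_2$, both bounded away from zero. Consider the scale function of the action that maximizes $v_2/v_1$. Its increments are $\Delta_y=e^{(\Psi(y)+o(1))/h}$. It gives a martingale under that action and a submartingale under any other. For $0<c<1/4$, the least probability of exceeding $c$ before reaching $-1/4$ is thus, up to the rounding of the endpoints,

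$$\sum_{-1/4\le y<0}\Delta_y\Big/\sum_{-1/4\le y\le c}\Delta_y .$$

This tends to $1$ if $c<c^*$ and to $0$ if $c>c^*$.

From $y=-1/4$, a $G^0_{\rho/2}$-trajectory goes to $y=-1/3$ and stops there. By Proposition 2.1 and compactness, the chain started near $y=-1/4$ can survive forever for $G^c_\rho$, with probability tending uniformly to one. The claim follows from (5).

The limit $c^*$ exceeds the continuous optimal cost. It is also smaller than the cost against an opponent who selects among the possible moves, which is at least $1/4$ in the limit. To attain $c^*$, the chain must cross the region $g>\rho$ downwards, which no trajectory of the continuous system can do.

**Example 5.3** *Exceptional values of $\rho$ occur.* Let $d=1$ and $F_\rho=b+[-\rho,\rho]$, where $b$ is continuous and attains its minimum $\rho_0>0$ only at $1/2$. Let $f=f(x)$ vanish on $[1/4,1/2]$, with $\bar f>0$, and take $\rho=\rho_0$.

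If $1/h$ is even, the chain can stop at $1/2$, so $u^\infty_{\rho_0,h}=0$ on $[1/4,1/2]$. If $1/h$ is odd, the chain visits every grid point, and the cost tends to $\bar f$.

**Example 5.4** *Theorem 4.2 does not extend to $\kappa=\infty$.* In (H2) take $k=1$, $\omega=1/2$ and $E_\rho=[-\rho,\rho]$, with $r_0$ and $\rho$ small. Let $f=f(x)$ vanish at $x^*=(0,1/2)$ and equal $\bar f>0$ for $|x-x^*|\ge r_0$.

If $1/h$ is even, $u^\infty_{\rho,h}(x^*)=0$. If $1/h$ is odd, then $|v^1|\ge h/2$ at every grid point where $f<\bar f$, and the sign of $v^1$ depends only on $x^2$. Under any policy, a run of moves in the first coordinate reaches $\{f=\bar f\}$ with probability at least $(h/2)^{1/h}$. Hence $u^\infty_{\rho,h}\equiv\bar f$. There is no limit at $x^*$ for any of these $\rho$.

## 6 Conclusion

Under (H), and at regular pairs, we have determined the limit of the problem of [4] for the upwind chain. Value iteration first approaches the continuous optimal cost and stays near it for any subexponential number of steps. It then passes through the levels $U_\kappa$ and ends at $U_\infty$. Among the additional hypotheses proposed in [4], an attractive state suffices in the form given by Corollary 4.2. An attractive cycle does not suffice, even when the finite horizon problems converge. Computing the discrete fixed point exactly can thus be worse than stopping early.

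The convergence results for maximum costs that we know concern a finite horizon [5], a discount [8, 13], or set-valued schemes that compute viability kernels [18]. A different persistent effect of the grid, on discounted feedbacks near an unstable equilibrium, is studied in [16].

The forests come from the theory of Freidlin and Wentzell [11], which treats uncontrolled systems with finitely many limit classes; see [9] for finite chains with rare transitions and [10] for quasi-linear equations. Perturbed control problems on a fixed finite state space are studied in [1]. Small noise limits of escape probabilities over a fixed time, and of risk-sensitive escape criteria, lead to differential games [6, 7]. In our problem the number of states diverges, the noise is degenerate and depends on the control, and no finiteness condition is imposed on the limit sets. To our knowledge, neither the existence of the limit nor the zero–one law was known in this setting.

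Two questions remain:

- For systems that satisfy neither (H) nor (H2), we do not know when a limit exists for $0<\kappa<\infty$.
- Formula (7) characterizes the limit, but on grids far too fine for computation. We do not have an efficient method to evaluate $U_\kappa$.
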